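# For $n$-Fold Mixed-Integer Programs, the Graver Norm *Does* Tell Easy from Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brand, Koutecký, Lassota and Ordyniak found one block whose $n$-fold mixed-integer programs are NP-hard, and another whose mixed Graver basis has unbounded norm. We ask which blocks behave in these two ways, and prove that they are the same blocks. The answer depends on an integer $\delta$ that can be computed by Gaussian elimination. If $\delta=0$, the mixed Graver norm is bounded and the programs are fixed-parameter tractable. If $\delta>0$, the norm is $\Theta(n)$, even in $\ell_\infty$, and feasibility is NP-complete. A corresponding dichotomy holds for tree-fold programs.

The same integer measures the cost of fractional data. Linear programs of this form with common denominator $q$ can be solved in time $q^{\delta}$ times a polynomial, and mixed Graver elements with denominator $q$ have norm $O(q^\delta)$. Both exponents are optimal for generic blocks, the first one under SETH.

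## 1 Introduction

An *$n$-fold mixed-integer program* has the form

$$\min f(x):\quad \sum_{i=1}^n Bx^i=b^0,\quad Ax^i=b^i\ \text{ and }\ x^i\in\mathbb X\ \ (i\in[n]),\quad l\le x\le u. \tag{MIP}$$

Here $A\in\mathbb Z^{s\times t}$, $B\in\mathbb Z^{r\times t}$, and $\mathbb X$ consists of the vectors in $\mathbb R^t$ whose coordinates in a set $I\subseteq[t]$ are integers. We call $(A,B,I)$ the *block*, the vectors $x^i$ the *bricks*, and the first $r$ constraints the *linking rows*. The constraint matrix is denoted by $E_n$. The objective is separable convex, the data $b,l,u$ are finite and rational, and $L$ is the encoding length. Following [2], we write (MILP$_{\mathbb R}$) for the case of a linear objective.

If all variables are integer, every block is easy. The Graver basis of $E_n$ has $1$-norm bounded independently of $n$ [13, 20], which leads to polynomial [7] and fixed-parameter [9, 10] algorithms. Every block is also easy in the mixed case if the objective is linear and $b,l,u$ are integral [3].

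Brand, Koutecký, Lassota and Ordyniak [2] showed that fractional data change this. They gave a block for which (MILP$_{\mathbb R}$) is NP-hard, and a second block for which Hemmecke's mixed Graver basis [12] has elements of $1$-norm $\Omega(n)$. They also showed that for 2-stage stochastic matrices, a bounded mixed Graver norm does not yield a fixed-parameter algorithm unless FPT = W[1].

More recent work treats mixed programs in which few constraints meet the integer variables [15], two-stage quadratic programs with continuous blocks [8], and $n$-fold integer programs with large linking entries [18]. Chen, Chen and Zhang [4] identified easy and hard shapes of blocks in the pure integer case when the coefficients are part of the input. To our knowledge, the following question has not been considered.

*Which blocks are hard, which blocks have large mixed Graver elements, and are these two properties related?*

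### 1.1 Our Contributions

In reduced row echelon form, $A$ falls apart into independent subsystems, its *components*. Call a column *tied* if its component contains an integer column, and *free* otherwise. Let

$$V=\{v\in\ker A:\ v\text{ is supported on tied continuous columns}\},\qquad \delta=\dim BV.$$

We call $\delta$ the *play* of the block. It counts the directions in which the tied variables can move the linking rows while the integer variables stay fixed. A block with $\delta=0$ is *rigid*.

Pure integer blocks are rigid, and so are blocks with $A=0$. A rigid block may also contain continuous recourse that the linking rows do not see, and continuous subsystems that meet the integer variables only in the linking rows. A smallest non-rigid block is

$$A=(1\ \ 1\ \ 1),\qquad B=(0\ \ 1\ \ 0),\qquad I=\{1\}. \tag{1}$$

#### Algorithms and Complexity.

We call $f$ *explicit* if each summand is a maximum of listed rational affine functions plus a non-negative rational multiple of a square. This includes linear, convex piecewise linear and convex quadratic objectives.

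**Theorem 1.** *Let $(A,B,I)$ be a block.*

1. *If $\delta=0$, then (MIP) with an explicit objective can be solved in time $h(r,s,t,\|E_n\|_\infty)\,L^{O(1)}$, where $h$ is computable and the exponent is absolute.*
2. *If $\delta>0$, then feasibility of (MILP$_{\mathbb R}$) for this fixed block is NP-complete, even with $b=0$. Moreover, (MIP) is NP-hard with an explicit objective and integral $b,l,u$.*

The authors of [2] attribute hardness to highly fractional data. We quantify this. Our lower bounds use a second invariant $\delta_0$, defined in Sect. 3, which satisfies $1\le\delta_0\le\delta$ for every non-rigid block. We have $\delta_0=\delta$ whenever the continuous columns of $A$ form a connected matroid. For example, suppose that $I\neq\emptyset$, that there are $t_{\mathbb R}>s\ge1$ continuous columns, and that $A$ and $B$ are generic. Then $\delta_0=\delta=\min\{r,\,t_{\mathbb R}-s\}$.

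**Theorem 2.** *Fix a block, and let $q$ be the common denominator of $b,l,u$. Then (MILP$_{\mathbb R}$) can be solved in time $q^{\delta}L^{O(1)}$, where the degree in $L$ depends on the block. If $\delta>0$ and the Strong Exponential Time Hypothesis (SETH) holds, then for no $\varepsilon>0$ can feasibility be decided in time $q^{\delta_0-\varepsilon}L^{O(1)}$.*

#### Results on Mixed Graver Bases.

Let $g_p^{\mathbb X}(E)$ be the supremum of the $\ell_p$-norms in the mixed Graver basis of $E$. Let $g_p^{\mathbb X}(E;q)$ be the same supremum over the elements with common denominator at most $q$.

**Theorem 3.** *Fix a block. If $\delta=0$, then $g_1^{\mathbb X}(E_n)=O(1)$. If $\delta>0$, then $g_p^{\mathbb X}(E_n)=\Theta(n)$ for every $1\le p\le\infty$, and for all sufficiently large $n$ and $q$,*

$$\Omega(\min\{n,q^{\delta_0}\})\ \le\ g_\infty^{\mathbb X}(E_n;q)\ \le\ g_1^{\mathbb X}(E_n;q)\ \le\ O(\min\{n,q^{\delta}\}).$$

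Thus, unless P = NP, a block is tractable exactly when its mixed Graver norm is bounded. The element of large $1$-norm in [2] has $\infty$-norm $1$ and exponentially large denominators. Theorem 3 gives a linear $\infty$-norm with denominators $O(n)$, for every non-rigid block.

The dichotomy persists when the block structure is nested. Tree-fold patterns are defined in Sect. 7.

**Theorem 4.** *Every fixed tree-fold pattern satisfies one of the following, and it is decidable which.*

1. *Its mixed Graver $1$-norm is bounded, and its programs with explicit objectives are solvable in polynomial time.*
2. *Its largest mixed Graver norm over trees with at most $n$ leaves is $\Theta(n)$ in every $\ell_p$, and feasibility is NP-complete.*

**Remark 1.** A program whose bricks use different blocks from a finite list is an $n$-fold program for a single larger block. Place the matrices $A$ diagonally and the matrices $B$ side by side, and fix unused variables to zero. This block is rigid if and only if all listed blocks are, so Theorem 1 also classifies finite lists.

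### 1.2 Organization

Sect. 2 collects standard tools, and Sect. 3 describes the geometry of a single block. Sect. 4 contains the norm bounds and algorithms for $n$-fold programs. Sects. 5 and 6 prove the lower bounds on running time and on norms. Sect. 7 treats tree-fold programs.

## 2 Preliminaries

For a set $S$ of coordinates, $x_S$ is the vector $x$ with all entries outside $S$ replaced by zero. We write $x_{\mathbb Z}$ when $S$ is the set of integer coordinates, and call $x$ *continuous* if $x_{\mathbb Z}=0$. A *slice* of a program is the set of its feasible points with a given $x_{\mathbb Z}$.

We write $x\sqsubseteq y$, and call $x$ *conformal* to $y$, if $x_jy_j\ge0$ and $|x_j|\le|y_j|$ for all $j$. A sum is conformal if all its terms are conformal to the total. We say that $x$ is *aligned* with $y$ if a positive multiple of $x$ is conformal to $y$.

A *circuit* of an integer matrix $M$ is a support-minimal non-zero kernel vector with coprime integer entries. Every kernel vector is a conformal sum of positive multiples of circuits, with at most as many terms as $M$ has columns.

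The *mixed kernel* $\ker_{\mathbb X}M$ consists of the kernel vectors whose integer coordinates are integers. We call its $\sqsubseteq$-minimal non-zero elements *atoms*. The *mixed Graver basis* [12] consists of the atoms and the continuous circuits.

**Proposition 1** ([9, 10]). *The $1$-norm of the circuits of a matrix is bounded by a computable function of its largest absolute entry and its dual treedepth. In particular, the circuits of $A$ and $E_n$ have $1$-norm at most an integer $\kappa$ computable from $r$, $s$ and $\|E_n\|_\infty$. A bound independent of the tree holds likewise for each tree-fold pattern.*

**Proposition 2** (Steinitz lemma [11]). *Vectors in $\mathbb R^r$ of norm at most $1$ that sum to zero can be ordered so that every partial sum has norm at most $r$.*

**Proposition 3** (see [10]). *If $f$ is separable convex and $y=\sum_j y_j$ is a conformal sum, then $f(x+y)-f(x)\ge\sum_j\big(f(x+y_j)-f(x)\big)$.*

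Continuous programs with explicit objectives can be solved exactly in polynomial time [16]. Mixed-integer linear programming is fixed-parameter tractable in the number of integer variables [17]. Constants in asymptotic notation may depend on the block unless stated otherwise.

**Lemma 1.** *Let $M$ have $m$ columns and circuits of $1$-norm at most $\kappa$.*

(a) *No non-zero continuous kernel vector is aligned with an atom. In particular, atoms are not continuous.*

(b) *Every $x\in\ker_{\mathbb X}M$ is a conformal sum of at most $\|x_{\mathbb Z}\|_1$ atoms and one continuous kernel vector.*

(c) *Every atom has $1$-norm at most $m\kappa$.*

*Proof.* (a) All small positive multiples of such a vector would lie in the mixed kernel and be conformal to the atom.

(b) Suppose $x_{\mathbb Z}\ne0$. The non-continuous vectors $y\in\ker_{\mathbb X}M$ with $y\sqsubseteq x$ form a non-empty compact set. One of least $1$-norm is an atom, because any proper conformal splitting of it has a shorter non-continuous part. Subtract this atom and repeat.

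(c) Write the atom as a conformal sum $\sum_j\lambda_j\gamma_j$ over at most $m$ circuits. If some $\lambda_j\ge1$, the atom equals $\gamma_j$. Otherwise its norm is below $m\kappa$. ∎

The next lemma is the proximity argument of [5, 14].

**Lemma 2.** *Consider a feasible mixed-integer program with finite bounds, a separable convex objective, and a matrix $M$ as in Lemma 1. Every optimum $x^*$ of its continuous relaxation is within $1$-norm distance $m\kappa$ of a mixed optimum.*

*Proof.* Let $x$ be a mixed optimum closest to $x^*$, and write $x-x^*=\sum_j\lambda_j\gamma_j$ conformally over at most $m$ circuits. Suppose $\lambda_j\ge1$. Then $x-\gamma_j$ is feasible, and $x^*+\gamma_j$ is feasible for the relaxation. Proposition 3 gives

$$f(x)-f(x-\gamma_j)\ge f(x^*+\gamma_j)-f(x^*)\ge0.$$

So $x-\gamma_j$ is a closer optimum, a contradiction. Hence all $\lambda_j<1$. ∎

All our algorithms first solve the relaxation and intersect $[l,u]$ with an integral box of radius $nt\kappa+1$ or less around its optimum, chosen to contain the ball from Lemma 2. Afterwards every variable has range $O(n)$, and no new denominators have appeared.

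## 3 The Basic Case: A Single Block

A set $S$ of columns is a *separator* of $A$ if $x_S\in\ker A$ for all $x\in\ker A$. Separators are closed under intersection and complement. The minimal non-empty ones are the *components* of $A$, that is, the connected components of its column matroid. Each circuit lies in one component.

Let $T$ and $F$ be the sets of tied and free columns. Both are separators. If $g$ is an atom, then $g_F$ is a continuous kernel vector aligned with $g$, so $g_F=0$.

### 3.1 Tied Vectors Are Discrete up to Play

Put $D=\kappa!$. The first claim of the next lemma uses nothing about the size of $A$ except the bound $\kappa$ on its circuits.

**Lemma 3.** *If $y\in\ker_{\mathbb X}A$ is supported on $T$, then $By\in BV+\frac1D\mathbb Z^r$. Moreover, for $\rho\ge1$ and $q\in\mathbb N$, any translate of $BV+\frac1D\mathbb Z^r$ contains $O(\rho^rq^\delta)$ points of $\frac1q\mathbb Z^r$ in any ball of radius $\rho$.*

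*Proof.* Choose a column basis of $A$ that contains a basis of the continuous columns. For a non-basic column $j$, let $\gamma^j$ be the kernel vector that is $1$ at $j$ and $0$ at the other non-basic columns. It is a circuit divided by one of its entries, so $D\gamma^j$ is integral.

We have $y=\sum_jy_j\gamma^j$, where $j$ ranges over the non-basic columns in $T$. If $j$ is an integer column, then $y_j\in\mathbb Z$. If $j$ is continuous, then $\gamma^j\in V$ by the choice of the basis. This proves the first claim.

For the second, apply an integer matrix with $r-\delta$ rows and kernel $BV$. It shows that the points in question lie in $O(\rho^{r-\delta})$ translates of $BV$. Within each translate, a point is determined by $\delta$ suitable coordinates, which leaves $O((\rho q)^\delta)$ possibilities. ∎

### 3.2 Play Produces Continuous Families of Atoms

**Definition 1.** A *patch of dimension $k$* is a map $\alpha\mapsto g(\alpha)=g+W\alpha$ such that

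- $g$ and $W$ are rational, and the $k$ columns of $W$ are continuous vectors;
- $BW$ has rank $k$;
- $g(\alpha)$ is an atom of $A$ for every $\alpha\in[-1,1]^k$.

Let $\delta_0$ be the largest dimension of a patch, or $0$ if there is none.

Since atoms are supported on $T$, the columns of $W$ lie in $V$. Hence $\delta_0\le\delta$.

Let $A_{\mathbb R}$ be the submatrix of continuous columns. Each of its components $C$ lies in $T$ or in $F$. Put $V_C=\{v\in\ker A:\operatorname{supp}v\subseteq C\}$. Then $V$ is the direct sum of the spaces $V_C$ with $C\subseteq T$.

The following lemma drives all our lower bounds. Its middle step is a form of the classical link between matroid connectivity and bounded regions of hyperplane arrangements [6, 21], for which we give a direct argument.

**Lemma 4** (Patch Lemma). *For every component $C\subseteq T$ of $A_{\mathbb R}$, there is a patch of dimension $\dim BV_C$. Consequently, $\delta>0$ implies $\delta_0>0$, and $\delta_0=\delta$ if $A_{\mathbb R}$ has only one component.*

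*Proof.* **Choosing the integer coordinates.** The set $C$ meets a component of $A$ that contains an integer column, so $C$ is not a separator of $A$. Hence $Ax_C\ne0$ for some kernel vector $x$, which we may take to be integral. Among all $x\in\ker_{\mathbb X}A$ with $Ax_C\ne0$, fix one that minimizes $\|x_{\mathbb Z}\|_1$. Let

$$\Phi=\{y\in\ker A:\ y_{\mathbb Z}=x_{\mathbb Z}\}.$$

This is a rational affine space. Since $C$ is a separator of $A_{\mathbb R}$, we have $Ay_C=Ax_C\neq0$ for all $y\in\Phi$.

Call $y\in\Phi$ *reduced* if no non-zero continuous kernel vector is aligned with it. This property depends only on the signs of $y$. The point of $\Phi$ of least Euclidean norm is rational and reduced.

Every reduced $y$ is an atom. Indeed, let $y=y'+y''$ be a conformal sum in $\ker_{\mathbb X}A$. One summand, say $y'$, satisfies $Ay'_C\ne0$. The choice of $x$ forces $y'_{\mathbb Z}=y_{\mathbb Z}$. Then $y''$ is continuous and aligned with $y$, so $y''=0$.

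**Making the support full.** Choose a rational reduced $y$ for which $S=\operatorname{supp}(y)\cap C$ is maximal. The set $S$ is non-empty because $Ay_C\neq0$. We claim that $S=C$.

Suppose $R=C\setminus S$ is non-empty. Then $R$ is not a separator of $A_{\mathbb R}$, so the space $\{v_R:v\in V_C\}$ is not contained in $\ker A$. This space is spanned by its rational support-minimal non-zero vectors. We can therefore pick a rational $w\in V_C$ such that $w_R$ is support-minimal in it and $Aw_R\ne0$.

For small rational $\eta>0$, the points $y^\pm=y\pm\eta w$ have the same signs as $y$ outside $R$, and they have larger support in $C$. By maximality, neither is reduced. Let $v^\pm$ be non-zero continuous kernel vectors aligned with $y^\pm$.

The continuous kernel vectors $v^\pm-v^\pm_C$ are aligned with $y$, so they vanish, and $v^\pm\in V_C$. Also $v_R^\pm\ne0$, since otherwise $v^\pm$ would be aligned with $y$. By the minimality of the support of $w_R$, a positive rescaling gives $v^\pm_R=\pm w_R$.

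Now $v^++v^-$ vanishes on $R$ and is aligned with $y$, so it is zero. On $S$, both summands are aligned with $y$ and cannot cancel. Thus $v^+_S=0$, and $w_R=v^+\in\ker A$. This contradiction proves the claim.

**The patch.** As $y$ has no zero entry in $C$, the point $y+v$ has the same signs as $y$ for all small $v\in V_C$. It is therefore reduced, and hence an atom. Take $g=y$, and let the columns of $W$ be sufficiently short rational vectors in $V_C$ whose images form a basis of $BV_C$. ∎

For the block (1), the atoms $(1,-a,a-1)$ with $a$ near $\frac12$ form a patch.

## 4 Upper Bounds for the $n$-Fold Case

### 4.1 Mixed-Graver Bound

We adapt the Steinitz argument of [9]. The free variables need care, since their contribution may be spread in tiny amounts over all bricks. For use in Sect. 7, the next lemma allows different diagonal blocks of any size. The *image* of a vector is its product with the linking rows.

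**Lemma 5.** *Let $E$ consist of $r$ linking rows with entries of absolute value at most $\Delta$ above diagonal blocks $A_i$, whose circuits have $1$-norm at most $\kappa$. Let $g$ be an atom of $E$ and let $\Gamma\supseteq\mathbb Z^r$ be a subgroup of $\mathbb R^r$. Suppose that the tied part of each brick $g^i$ is a conformal sum of vectors in $\ker_{\mathbb X}A_i$ with $1$-norm at most $K$ and images in $\Gamma$. Then, with $K'=\max\{K,\ \kappa(2\Delta\kappa+1)^r\}$,*

$$\|g\|_1\le K'\cdot\big|\Gamma\cap[-r\Delta K',r\Delta K']^r\big|.$$

*Proof.* We write $g$ as a conformal sum of non-zero *pieces*, each of which satisfies the integrality conditions and lies in the kernel of all diagonal blocks. The given summands of the tied parts are pieces.

Decompose the free part of each brick conformally into positive multiples of circuits of its block. Group all these circuits, across bricks, by their image $\beta\in\mathbb Z^r$. There are at most $(2\Delta\kappa+1)^r$ groups. The sum of a group is $\lambda_\beta y_\beta$, where $\lambda_\beta>0$ and $y_\beta$ is a convex combination of its circuits. So $y_\beta$ is continuous, has $1$-norm at most $\kappa$, and has image $\beta$.

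Take $\lfloor\lambda_\beta\rfloor$ copies of each $y_\beta$ as pieces. Take $\sum_\beta(\lambda_\beta-\lfloor\lambda_\beta\rfloor)y_\beta$ as a final piece, if it is non-zero.

All pieces have $1$-norm at most $K'$, and their images sum to zero. All images except possibly that of the final piece lie in $\Gamma$, so that one does too. By Proposition 2, we can order the pieces so that all partial sums of images lie in $\Gamma\cap[-r\Delta K',r\Delta K']^r$.

If two non-empty partial sums coincided, the pieces between them would add up to a non-zero element of $\ker_{\mathbb X}E$ strictly below $g$. So the partial sums are distinct, which bounds the number of pieces. ∎

*Proof of the upper bounds in Theorem 3.* Continuous circuits have $1$-norm at most $\kappa$, and atoms have $1$-norm $O(n)$ by Lemma 1(c).

Let $g$ be an atom of $E_n$. Write each $g^i_T$ conformally as $\sum_j\lambda_j\gamma_j$ over at most $t$ circuits, and split off $\lfloor\lambda_j\rfloor$ copies of each $\gamma_j$. The remainder lies in $\ker_{\mathbb X}A$, has $1$-norm at most $t\kappa$, and differs from $g^i_T$ by an integral vector. By Lemma 3, we can apply Lemma 5 with $K=t\kappa$ and the following groups.

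- If $\delta=0$, take $\Gamma=\frac1D\mathbb Z^r$. This gives $\|g\|_1=O(1)$, with a computable constant.
- If $qg$ is integral, take $\Gamma=(BV+\frac1D\mathbb Z^r)\cap\frac1q\mathbb Z^r$. This gives $\|g\|_1=O(q^\delta)$. ∎

### 4.2 A Fixed-Parameter Algorithm for Rigid Blocks

We use augmentation, as in the integer case [7, 9, 10].

**Lemma 6.** *Consider a mixed-integer program with finite bounds and an explicit objective, whose atoms have $1$-norm at most $K$. Let $N$ be the sum of the ranges of its integer variables. Suppose each move replaces a feasible point $x$ by a best point in a union of slices that contains all feasible $x'$ with $\|x'_{\mathbb Z}-x_{\mathbb Z}\|_1\le K$. Then an optimum is reached within $(N+1)L^{O(1)}$ moves.*

*Proof.* Let $x^\star$ be optimal. By Lemma 1(b), $x^\star-x$ is a conformal sum of at most $N$ atoms and one continuous kernel vector. Adding any single summand to $x$ gives a point available to the move. By Proposition 3, each move thus multiplies the gap $f(x)-f(x^\star)$ by at most $1-1/(N+1)$.

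The initial gap is at most $2^{L^{O(1)}}$. After the first move, $x$ is optimal in its slice. So $f(x)$, like $f(x^\star)$, is a rational number of length $L^{O(1)}$, and a non-zero gap is at least $2^{-L^{O(1)}}$. ∎

To keep numbers short, we recompute each iterate from its integer coordinates by optimizing over its slice.

Since $T$ is a separator, the column spaces of the tied and the free columns meet only in zero. After multiplying the local rows by a fixed non-singular integer matrix, we may assume that no row of $A$ involves both kinds. For $z\in\mathbb Z^I$, let $P_i(z)$ be the polytope of tied parts of brick $i$ that satisfy their local rows and bounds and have integer coordinates $z$.

*Proof of Theorem 1(1).* Let $K$ be an integer bound on the atoms from Theorem 3. After Lemma 2, we have $N\le n^2h'(r,s,t,\|E_n\|_\infty)$ for a computable $h'$. It remains to implement a move and to find a starting point.

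*A move.* We optimize over all feasible points whose integer coordinates differ from those of $x$ by vectors $z^1,\dots,z^n$ with all partial sums in $[-K,K]^I$. For each brick $i$ and each $z\in[-2K,2K]^I\cap\mathbb Z^I$, compute a cheapest point of $P_i(x^i_{\mathbb Z}+z)$, if there is one.

Consider two choices $(y^i)_i$ and $(\tilde y^i)_i$ of tied parts with the same total $\sum_iz^i$. The vector $\sum_i(y^i-\tilde y^i)$ is a continuous kernel vector of $A$ supported on $T$, so it lies in $V$. As $BV=0$, both choices contribute the same amount to the linking rows.

A dynamic program with $(2K+1)^{|I|}$ states per brick finds a cheapest choice for each total. For each total, we then solve one continuous program in the free variables of all bricks. (A final continuous stage of this kind is also used in [2].) The best result is the desired move.

*A starting point.* Use [17] to satisfy the local rows and bounds of each brick separately, or report infeasibility. Append $2r$ continuous columns to the block that are zero in $A$ and equal to $\pm e_1,\dots,\pm e_r$ in $B$. These columns are free, so the block stays rigid.

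Let the new variables be non-negative, with upper bounds large enough to absorb the violation of the linking rows in the first brick, and fix them to zero elsewhere. Minimize their sum by the procedure above. The optimum is zero exactly when the program is feasible. ∎

### 4.3 A Pseudo-Polynomial Algorithm for Every Block

*Proof of the upper bound in Theorem 2.* Apply Lemma 2. Call a vertex of some $P_i(z)$ a *candidate* for brick $i$. Each brick has $n^{O(1)}$ candidates. By Cramer's rule, their entries lie in $\frac1{D'q}\mathbb Z$ for a constant $D'$.

Take an optimum $x$ that is a vertex of its slice. By a standard rank argument, $x^i_T$ is a candidate for all but at most $r$ bricks. Otherwise, $r+1$ of the tied parts could each move both ways along a non-zero direction in their polytopes. A non-trivial combination of these directions has image zero, contradicting that $x$ is a vertex.

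Enumerate all sets $R$ of at most $r$ bricks. Process the bricks outside $R$ in order. For every attainable partial sum of candidate images, store a cheapest choice of candidates that attains it.

Two candidates for one brick differ by an element of $\ker_{\mathbb X}A$ supported on $T$. By Lemma 3, the partial sums at a given stage lie in one translate of $BV+\frac1D\mathbb Z^r$. They also lie in $\frac1{D'q}\mathbb Z^r$ and in a ball of radius $O(n^2)$. So there are only $q^\delta n^{O(1)}$ of them.

For each final sum, optimize over all free variables and the tied variables of the bricks in $R$. This program has at most $rt$ integer variables and is solved in polynomial time by [17]. Every solution obtained is feasible, and the right choice of $R$ yields an optimal one. ∎

## 5 NP-hardness of Every Non-Rigid Block

The reduction in [2] builds a brick that chooses between two prescribed fractional points. A patch supplies such bricks in every non-rigid block, because the only mixed kernel vectors in the box between $0$ and an atom are those two points.

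> **Subset Sum**
> **Input:** Positive integers $a_1,\dots,a_m\le\theta$.
> **Goal:** Decide whether some subset of them sums to $\theta$.

**Proposition 4** ([1]). *Under SETH, for every $\varepsilon>0$ there is $\eta>0$ such that Subset Sum cannot be solved in time $O(\theta^{1-\varepsilon}2^{\eta m})$.*

**Lemma 7.** *Fix a block with a patch of dimension $k\ge1$. Given $c_1,\dots,c_m\in\{0,\dots,Q\}^k$ and $\tau\in\{0,\dots,mQ\}^k$, one can construct in polynomial time a program with $2m+1$ bricks, $b=0$ and common denominator $O(mQ)$ that is feasible if and only if some subset of the $c_i$ sums to $\tau$.*

*Proof.* Put $c_{m+1}=\dots=c_{2m}=0$. If some subset sums to $\tau$, then one of size exactly $m$ does.

Let $g+W\alpha$ be the patch, and let $M=\lambda mQ$ for a positive integer constant $\lambda$ chosen below. For $i\le2m$, give brick $i$ the bounds that express

$$x^i\sqsubseteq g+Wc_i/M.$$

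The right side is an atom. So the locally feasible values of $x^i$ are exactly this atom and zero. Fix the last brick to $-(mg+W\tau/M)\in\ker_{\mathbb X}A$.

If $S\subseteq[2m]$ is the set of non-zero bricks among the first $2m$, the linking rows read

$$(|S|-m)\,Bg+\frac1M\,BW\Big(\sum_{i\in S}c_i-\tau\Big)=0. \tag{2}$$

A subset of size $m$ with sum $\tau$ satisfies (2).

Conversely, the second term of (2) has $\infty$-norm $O(1/\lambda)$. If $Bg\ne0$, choose $\lambda$ so that this norm is below $\|Bg\|_\infty$. If $Bg=0$, take $\lambda=1$. In both cases (2) forces the first term to vanish. Since $BW$ is injective, it follows that $\sum_{i\in S}c_i=\tau$. ∎

*Proof of Theorem 1(2).* By Lemma 4 there is a patch of dimension $1$. Lemma 7 with $Q=\tau=\theta$ reduces Subset Sum to feasibility. The problem is in NP, with the integer coordinates as a certificate.

For integral data, use the penalty idea of [2, Lemma 1]. Round the bounds outwards and minimize $\sum_j\operatorname{dist}(x_j,[l_j,u_j])$. The optimum is zero exactly for feasible instances. ∎

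*Proof of the lower bound in Theorem 2.* Let $k=\delta_0$ and $Q=\lfloor\theta^{1/k}\rfloor+1$. Let $c_i$ be the vector of the $k$ base-$Q$ digits of $a_i$. A subset solves the Subset Sum instance exactly when its digit vectors sum to some $\tau\in\{0,\dots,mQ\}^k$ with $\sum_j\tau_jQ^{j-1}=\theta$.

Each $\tau_j$ is determined modulo $Q$ by its predecessors. So there are at most $(m+1)^k$ such vectors, and they are easy to list. Apply Lemma 7 to each. An algorithm with running time $q^{k-\varepsilon}L^{O(1)}$, where we may assume $\varepsilon<1$, would solve Subset Sum in time $\theta^{1-\varepsilon/k}(m+\log\theta)^{O(1)}$. This contradicts Proposition 4. ∎

## 6 Lower Bound on the Graver Norm of Every Non-Rigid Block

The block (1) shows the idea. Take $m+1$ bricks equal to $\big(1,-\frac m{m+1},-\frac1{m+1}\big)$ and one brick equal to $(-m,m,0)$. A conformal element of the mixed kernel selects $j$ of the former bricks and an integer multiple of $(-1,1,0)$ in the latter. The linking row requires $m+1$ to divide $j$. So this vector is an atom, and its $\infty$-norm is $m$.

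In general, a patch of dimension $k$ lets us enforce divisibility by $Q^k-1$ with denominators of order $Q$. The order $Q^k$ is familiar from minimal zero-sum sequences in $k$-dimensional boxes [19]. Here we must realize it inside a prescribed small patch.

**Lemma 8.** *Fix a block with a patch of dimension $k\ge1$. For every sufficiently large integer $Q$, there is an atom of an $n$-fold matrix of this block with $n=O(Q^k)$, common denominator $O(Q)$, and $\infty$-norm $\Omega(Q^k)$.*

*Proof.* Rescale every non-continuous circuit of $A$ so that its integer coordinates are coprime integers, and call the results *rods*. If $\gamma$ is a rod and $\mu\in\mathbb Z$, then every element of $\ker_{\mathbb X}A$ conformal to $\mu\gamma$ is an integer multiple of $\gamma$.

Let $U$ be the span of the images of the rods. By Lemma 1(a), a conformal circuit decomposition of an atom uses no continuous circuit. Hence $U$ contains all $Bg(\alpha)$, and so it contains the column space of $BW$.

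Choose a set $\mathcal R$ of rods whose images form a basis of a complement $U'$ of this column space in $U$. Let $\pi:U\to U/U'$ be the quotient map. As $k\ge1$, some rod $\gamma_0$ has $\pi B\gamma_0\ne0$. Identify $U/U'$ rationally with $\mathbb R^k$ so that $\pi B\gamma_0=e_1$.

**A long relation.** The map $\alpha\mapsto\pi Bg(\alpha)$ is a rational affine bijection of $\mathbb R^k$. So the image of $(-1,1)^k$ contains linearly independent rational points $p_1,\dots,p_k$, which we fix.

Let $\Pi$ be the cyclic shift $e_1\mapsto e_2\mapsto\dots\mapsto e_k\mapsto e_1$. For large $Q$, there are $\alpha_1,\dots,\alpha_k\in(-1,1)^k$ with

$$\pi Bg(\alpha_j)=(\mathrm{Id}-\Pi/Q)\,p_j .$$

These $k$ points are linearly independent, and the atoms $g(\alpha_j)$ have common denominator $D_1Q$ for a constant $D_1$.

The vectors $Bg(\alpha_j)$ together with the $B\gamma$, $\gamma\in\mathcal R$, form a basis of $U$. Hence, up to scaling, there is exactly one relation

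$$\mu_0B\gamma_0+\sum_{j=1}^k\mu_jBg(\alpha_j)+\sum_{\gamma\in\mathcal R}\mu_\gamma B\gamma=0, \tag{3}$$

and it has $\mu_0\ne0$. Scale it to have coprime integer coefficients. All vectors in (3) are bounded, $k$ of them have denominator $O(Q)$, and the others are fixed. Cramer's rule gives $\|\mu\|_\infty=O(Q^k)$.

Applying $\pi$ to (3) yields

$$\sum_j\mu_jp_j=-\mu_0\,(\mathrm{Id}-\Pi/Q)^{-1}e_1=-\frac{\mu_0}{Q^k-1}\sum_{i=1}^{k}Q^{k+1-i}e_i .$$

The left side lies in $\frac1{D_2}\mathbb Z^k$ for a constant $D_2$. The last coordinate of the right side is $-\mu_0Q/(Q^k-1)$. As $Q$ and $Q^k-1$ are coprime, $Q^k-1$ divides $D_2\mu_0$. Thus $|\mu_0|=\Omega(Q^k)$.

**The atom.** Let $x$ consist of

- one brick $\mu_0\gamma_0$,
- one brick $\mu_\gamma\gamma$ for each $\gamma\in\mathcal R$, and
- $|\mu_j|$ bricks equal to $\operatorname{sign}(\mu_j)\,g(\alpha_j)$ for each $j\in[k]$.

By (3), $x$ lies in the mixed kernel. It has $O(Q^k)$ bricks and denominator $O(Q)$, and $\|x\|_\infty\ge|\mu_0|$.

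Let $y\sqsubseteq x$ lie in the mixed kernel. In each rod brick, $y$ is an integer multiple of the rod. In each other brick, $y$ is zero or agrees with $x$. So $y$ defines an integer solution $\mu'\sqsubseteq\mu$ of (3). Since the relation is unique and $\mu$ has coprime entries, $\mu'\in\{0,\mu\}$. Hence $y\in\{0,x\}$, and $x$ is an atom. ∎

*Proof of the lower bounds in Theorem 3.* Apply Lemma 8 with $k=\delta_0$ and $Q=\lfloor\eta\min\{q,n^{1/k}\}\rfloor$ for a small constant $\eta>0$, and pad with zero bricks. The choice $q=n$ gives $g_\infty^{\mathbb X}(E_n)=\Omega(n)$. All other $\ell_p$-norms lie between the $\infty$-norm and the $1$-norm. ∎

## 7 The Dichotomy for Tree-Fold Programs

A *tree-fold pattern* consists of integer matrices $A^{(1)},\dots,A^{(d)}$ with $t$ columns each and a set $I\subseteq[t]$. A program for the pattern is given by a rooted tree whose root is on level $1$ and whose leaves are all on level $d$. Each leaf carries a brick. A node on level $j$ carries equations that prescribe $A^{(j)}\sum_ix^i$, with the sum taken over the leaves below it. Bounds and objective are as before. The case $d=2$ is (MIP).

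For a node $v$, restrict to the columns of the leaves below $v$. Let $E_v$ consist of the rows in the subtree of $v$, and let $B_v$ consist of the rows of its proper ancestors. Call the pattern *rigid* if the block $(E_v,B_v)$ is rigid for every tree and every non-root node $v$.

*Proof of Theorem 4.* **Non-rigid patterns.** Suppose $(E_v,B_v)$ is not rigid. Take a path from the root to the level of the parent of $v$, and attach $n$ copies of the subtree of $v$ to its end. The resulting matrix is the $n$-fold matrix of $(E_v,B_v)$. Theorems 1(2) and 3 give NP-hardness and norm $\Omega(n)$. Lemma 1(c) and Proposition 1 give norm $O(n)$ for all trees with at most $n$ leaves.

**Norms for rigid patterns.** We bound the atoms of $E_v$ by induction from the leaves, where Lemma 1(c) applies. For an inner node $v$, view its own rows as linking rows above the blocks $E_w$ of its children. Let $g$ be an atom of $E_v$.

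By Lemma 1(b), the tied part of $g$ in a child $w$ is a conformal sum of atoms of $E_w$ and one continuous vector. By rigidity, the continuous vector has image zero. It therefore lies in $\ker E_v$, and vanishes by Lemma 1(a). The atoms have bounded norm by induction, and their images lie in $\frac1D\mathbb Z^r$ by Lemma 3, where $r$ is the number of rows at $v$. Lemma 5 now bounds $\|g\|_1$.

**The algorithm.** Let $K$ be the resulting bound. After applying Lemma 2, use Lemma 6. Each move is carried out by optimizing over $n^{O(K)}$ slices.

We find a starting point from the leaves upwards, using [17] at the leaves. Given feasible points for the children of $v$, add continuous slack columns $\pm e_j$ for the rows of $v$ and minimize their sum, as in Sect. 4.2. These columns form one more diagonal block with only free columns. So Lemma 5 still bounds the atoms, and Lemma 6 applies.

**Decidability.** The space $V$ is spanned by circuits, and any two columns of one component lie in a common circuit. So a failure of rigidity is witnessed by two circuits of $E_v$: a continuous one with non-zero image, and one that joins a column of the first to an integer column. Together they meet at most $2\kappa$ leaves, and they remain circuits when the other leaves are removed. It suffices to test trees with at most $2\kappa$ leaves. ∎

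## 8 Takeaways and Open Problems

The hardness result and the norm lower bound of [2] have a common cause, namely a continuous family of atoms that the linking rows can tell apart. Such a family exists unless the block is rigid. For $n$-fold and tree-fold programs, the mixed Graver norm therefore predicts polynomial solvability exactly, assuming P ≠ NP.

The one-fat *weight* of [2] does not have this property. That quantity measures how much of a mixed kernel vector must remain after an integral conformal kernel vector is removed. Consider the rigid block $A=(0\ 0)$, $B=(1\ 1)$, $I=\{1\}$, with $n$ even. Take the vector with $n/2$ in one integer coordinate, $-\frac12$ in all continuous coordinates, and zeros elsewhere. No non-zero integral kernel vector is conformal to it, so the weight is at least $n/2$ in every $\ell_p$, while the Graver norm is bounded. This gives a negative answer to the question in the 2021 version of [2] of whether the Graver norm bounds the weight. It also shows that the few-row weight bounds stated there cannot hold with repeated columns. We have not used those bounds.

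Two questions remain. First, we have not determined the exponents in Theorems 2 and 3 when $\delta_0<\delta$. The upper bound need not be tight: two copies of (1) with separate linking rows have $\delta=2$, but their programs split into two programs with play $1$. Is the true exponent always an integer, and is it the same for norms and running times? Second, our algorithm for rigid tree-fold patterns is polynomial for each pattern. Can it be made fixed-parameter tractable, as in the $n$-fold case?
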